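\documentclass[5p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\biboptions{round,authoryear}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\setlist[enumerate]{leftmargin=*,itemsep=2pt,topsep=3pt}
\setlist[itemize]{leftmargin=*,itemsep=2pt,topsep=3pt}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\E}{\mathbb E}

\begin{document}
\begin{frontmatter}
\title{Constrained Sparsest Input Selection for Structural Controllability is NP-Hard to Approximate Below $23/20$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a structured linear system and a set of admissible input--state links, we seek a smallest subset of links that gives structural controllability. This problem was recently proved NP-hard and APX-hard, without an explicit constant. We prove that it is NP-hard to approximate within any constant factor below $23/20$, even if the state digraph has bounded degree and every input and every source component has at most three admissible links. With at most two such links, every constant factor below $289/256$ is still NP-hard; with one link per input, the problem is known to be polynomially solvable. We also prove that, for a system with $q$ source components and any fixed $\varepsilon>0$, it is NP-hard to distinguish the case in which $q$ links suffice from the case in which more than $(9/8-\varepsilon)q$ are needed. All reductions are deterministic and all links have unit cost.
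\end{abstract}
\end{frontmatter}

\section{Introduction}
A zero pattern is structurally controllable when its free entries can be chosen so that the resulting linear system is controllable. The property goes back to \citet{Lin} and can be read off a graph, which makes it a convenient design requirement for large networks with uncertain parameters~\citep{Dion,RamosOverview}. Input selection asks how cheaply the requirement can be met. The answer depends on what is being counted.

One may count the \emph{columns} retained from a prescribed input matrix. That problem is NP-hard~\citep{PequitoComplexity}. One may instead count the retained \emph{entries}, or input links, as we do here. Link selection is polynomially solvable for dedicated inputs, which have one admissible link each~\citep{Olshevsky,PequitoFramework}, and under the grouped input constraint of \citet{ZhangXiaZhan}. For arbitrary patterns, \citet{ZhangZhou} gave a $2$-approximation.

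The closest work is that of \citet{ZZF}, who proved general link selection NP-hard and APX-hard. From a three-dimensional matching (3DM) instance with $q$ elements per coordinate and maximum matching size $\nu$, they build a system whose optimum is $2q-\nu$. They state no inapproximability constant. The $95/94$ gap for 3DM of \citet{CC} can be passed through their identity, but since $\nu\le q$ it becomes a gap of at most $96/95\approx1.011$.

Link selection is also related to finding a perfect matching with many colors in an edge-colored bipartite graph, a problem studied by \citet{Monnot}. For general monotone submodular objectives over bipartite perfect matchings, \citet{CRSVZ} proved nearly logarithmic hardness under assumptions stronger than $\mathrm P\ne\mathrm{NP}$. A gap in the number of colors does not by itself give a gap for link selection, because the links of the matching must be paid for as well. What is needed is a gap proportional to the number of those links.

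We construct such gaps directly. The results are the following.
\begin{itemize}
\item Link selection is NP-hard to approximate within any constant below $23/20=1.15$. This holds for bounded-degree systems with at most three admissible links at each input and each source component (Theorem~\ref{thm:main}).
\item With at most two admissible links at each input and each source component, it is NP-hard to approximate within any constant below $289/256\approx1.129$ (Theorem~\ref{thm:main}).
\item \citet{ZZF} showed that it is NP-complete to decide whether one link per source component suffices. We strengthen this to a gap of $9/8-\varepsilon$ at the same budget (Theorem~\ref{thm:perfect}).
\end{itemize}

We take from \citet{ZZF} the encoding of a color by a cycle of states with shifted input links. Representing a Boolean variable by the two alternating matchings of a path or cycle is classical~\citep{GareyJohnson,Monnot}, and the initial gaps are those of \citet{Hastad,HastadNTW}. The new ingredient is a reduction in which the two conditions for structural controllability work against each other. Each Boolean variable has many copies. If the underlying equations are far from satisfiable, the matching condition forces the copies to disagree. The reachability condition then charges for the violated equations and for the disagreements, using the same links for both.

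\section{Preliminaries and Problem Formulation}
\subsection{Structured systems and their graphs}
Let $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$. The pair $(A,B)$ is \emph{structurally controllable} if real values can be substituted for the stars so that $\dot x=Ax+Bu$ is controllable.

The state digraph $G(A)$ has an edge $x_j\to x_i$ for each $A_{ij}=*$. Each $B_{ij}=*$ gives an \emph{input link} $u_j\to x_i$. A strongly connected component (SCC) of $G(A)$ that no state edge enters from outside is a \emph{source SCC}. The system bipartite graph has a left copy $x^L$ of every state on one side. On the other side it has a right copy $x^R$ of every state, together with the inputs. A state edge $x\to x'$ joins $x^R$ to $x'^L$, and a link $u\to x'$ joins $u$ to $x'^L$. A matching is \emph{saturating} if it covers all left copies.

We use the standard criterion~\citep{Dion,RamosOverview}: $(A,B)$ is structurally controllable if and only if
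\begin{enumerate}[label=(\roman*)]
\item some input link enters each source SCC, and
\item a saturating matching exists.
\end{enumerate}

\subsection{Link selection and its gap version}
Regard the links of $B$ as \emph{admissible}. A set of admissible links is \emph{feasible} if the system is structurally controllable when only those links are kept. Problem $P_1$ asks for a feasible set of minimum size, and $\OPT(A,B)$ denotes that size. A $\rho$-approximation returns a feasible set of size at most $\rho\OPT(A,B)$, so it solves the following problem.

\begin{problem}[P1-GAP$(\rho)$]
Given a structurally controllable pair $(A,B)$ and an integer $K$, distinguish $\OPT(A,B)\le K$ from $\OPT(A,B)>\rho K$.
\end{problem}

We call $(A,B)$ \emph{$k$-sparse} if each input has at most $k$ admissible links, at most $k$ admissible links enter each source SCC, and all in-degrees and out-degrees in $G(A)$ are at most four.

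\section{Source Problem and Reduction Construction}\label{sec:construction}
\subsection{Parity equations}
An instance of E3-LIN is a list of equations $v_1v_2v_3=b$, where $b\in\{\pm1\}$ and $v_1,v_2,v_3$ are distinct members of a set $V$ of $\pm1$-valued variables.

\begin{theorem}[{\citealp[Theorem~5.4]{Hastad}}]\label{thm:hastad}
For every fixed $\eta\in(0,1/4)$, it is NP-hard to distinguish E3-LIN instances in which some assignment satisfies at least a fraction $1-\eta$ of the equations from those in which every assignment satisfies at most a fraction $1/2+\eta$.
\end{theorem}

Fix a rational $\eta\in(0,1/4)$ and an instance. Let $d_v$ count the equations containing $v$; we may assume $d_v\ge1$. A \emph{literal} is $v$ or $-v$, and the value $+1$ means true. Every function $g:V\to\mathbb R$ is extended to literals by $g(-v)=-g(v)$.

Each equation can be written as $\ell_1\ell_2\ell_3=1$ in $24$ ways, by choosing one of six orders of its variables and one of four sign patterns. Let $T$ list all the resulting triples $t=(\ell_1,\ell_2,\ell_3)$, with multiplicity. Put $N=|T|$, and write $\E$ for the average over $T$. This average is unchanged if the three positions are permuted, or if the literals in two fixed positions are negated.

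\subsection{From colored graphs to structured systems}\label{sec:system}
In this paper a \emph{colored graph} is a bipartite multigraph $H$ with sides $U\cup F$ and $W$, where $U\cap F=\emptyset$, such that:
\begin{itemize}
\item each edge at $U$ has one color, and edges at $F$ have none;
\item each vertex of $W$ meets a colored edge;
\item $H$ has a perfect matching.
\end{itemize}
For a perfect matching $M$, let $\miss(M)$ count the colors that occur in $H$ but not in $M$.

We associate a system $(A_H,B_H)$ with $H$. Its inputs are the vertices of $U$. Its states are the vertices of $W$ and one state $z_e$ for each colored edge $e$. Order the edges of each color cyclically, and let $e^+$ be the successor of $e$; thus $e^+=e$ if the color occurs once. For each colored edge $e=uw$, add
\[
\text{state edges } z_e\to z_{e^+},\ z_e\to w,
\quad\text{and the link } u\to z_{e^+}.
\]
Finally, fix any injection $\phi:F\to W$. For each edge $fw$ with $f\in F$, add the state edge $\phi(f)\to w$.

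When $F=\emptyset$, this is the system of \citet{ZZF} with its reserve inputs deleted. Without them, the matching in $H$ has to be perfect.

\begin{lemma}[Optimum of the associated system]\label{lem:system}
The source SCCs of $G(A_H)$ are the cycles on the states $z_e$, one for each color. The pair $(A_H,B_H)$ is structurally controllable, and
\begin{equation}\label{eq:opt}
\OPT(A_H,B_H)=|U|+\min_M\miss(M),
\end{equation}
where $M$ ranges over the perfect matchings of $H$.
\end{lemma}
\begin{proof}
No state edge enters a color cycle from outside, and every state in $W$ receives an edge from a color cycle. This proves the first assertion.

Identify each colored edge with its link. We claim that a set $S$ of links is the set of input edges of a saturating matching exactly when it is the set of colored edges of a perfect matching of $H$.

Let $M$ be a perfect matching of $H$. For a colored edge $e=uw\in M$, match $z_{e^+}^L$ to $u$ and $w^L$ to $z_e^R$. For a colored edge $e\notin M$, match $z_{e^+}^L$ to $z_e^R$. For $fw\in M$ with $f\in F$, match $w^L$ to $\phi(f)^R$. The result is a saturating matching with the required input edges.

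Conversely, take a saturating matching with input edge set $S$. For $e=uw$, the only neighbors of $z_{e^+}^L$ are $u$ and $z_e^R$. Hence $z_e^R$ is matched to $z_{e^+}^L$ whenever $e\notin S$. The left copies of $W$ are therefore matched into
\[
\{z_e^R:e\in S\}\cup\{\phi(f)^R:f\in F\}.
\]
The edges of $S$ have distinct ends in $U$, and $|W|=|U|+|F|$. So $|S|=|U|$, and every displayed vertex is matched to a left copy of $W$. For $e=uw\in S$, the partner of $z_e^R$ must be $w^L$. The partner of $\phi(f)^R$ corresponds to an edge of $H$ at $f$. These edges at $F$, together with $S$, form a perfect matching of $H$. This proves the claim.

By (i) and (ii), a set of links is thus feasible if and only if, for some $M$, it contains the $|U|$ colored edges of $M$ and an edge of each color missed by $M$. The remaining assertions follow.
\end{proof}

\subsection{The skeleton}
We first build a bipartite graph without colors. A \emph{wire of length $r$} from $f\in F$ to $w\in W$ is a path
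\[
f,\ w_1,\ u_1,\ w_2,\ u_2,\ \ldots,\ w_r,\ u_r,\ w_{r+1}=w
\]
whose inner vertices $w_i\in W$ and $u_i\in U$ are new and have no other neighbors. The edges $u_iw_i$ are its \emph{off-slots}, and the edges $u_iw_{i+1}$ are its \emph{on-slots}. A perfect matching meets the wire in one of two ways. It may use exactly the off-slots, in which case the wire is \emph{off} and covers neither end. Otherwise it uses exactly $fw_1$ and the on-slots, in which case the wire is \emph{on} and covers both ends. The \emph{value} of the wire is $+1$ if it is on and $-1$ if it is off.

Set
\[
L=2\lceil(2N)^6/\eta\rceil,\qquad R=3L/2.
\]
The skeleton has three kinds of parts.

\emph{Hexagons.} For each $t=(\ell_1,\ell_2,\ell_3)\in T$, create vertices $f_{t,i}\in F$ and $w_{t,i}\in W$ for $i=1,2,3$. Add the six edges $f_{t,i}w_{t,j}$ with $i\ne j$.

\emph{Long wires.} For $i=2,3$, add a wire of length $R$ from $f_{t,i}$ to $w_{t,i}$. It is said to \emph{carry} $\ell_i$. There are $2N$ long wires. Exactly $16d_v$ of them carry $v$ or $-v$, and we call these the \emph{copies} of $v$.

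\emph{Chains.} For each $v\in V$, create $f_v\in F$ and $w_v\in W$. For each $\ell\in\{v,-v\}$, let $t_1,\ldots,t_r$ be the triples whose first literal is $\ell$, so $r=4d_v$. Add wires of length one from $f_v$ to $w_{t_1,1}$, from $f_{t_j,1}$ to $w_{t_{j+1},1}$ for $j<r$, and from $f_{t_r,1}$ to $w_v$. These \emph{short wires} form the chain of $\ell$. In total there are $N+2|V|\le2N$ short wires.

Call a vector in $\{\pm1\}^3$ \emph{forbidden} if exactly one of its entries is $-1$.

\begin{lemma}[Perfect matchings of the skeleton]\label{lem:skeleton}
Prescribe values $y_{t,2},y_{t,3}\in\{\pm1\}$ for the two long wires of each $t\in T$. The skeleton has a perfect matching with these values if and only if there is an assignment $\alpha:V\to\{\pm1\}$ such that $(\alpha(\ell_1),y_{t,2},y_{t,3})$ is forbidden for no $t=(\ell_1,\ell_2,\ell_3)\in T$.
\end{lemma}
\begin{proof}
Take a perfect matching. The hexagon edges and long wires of $t$ cover equally many vertices $f_{t,i}$ and $w_{t,i}$. Hence the short wire ending at $w_{t,1}$ and the short wire starting at $f_{t,1}$ have the same value. All wires in the chain of $\ell$ therefore share one value, which we call $\alpha(\ell)$. Since $f_v$ is covered exactly once, $\alpha(-v)=-\alpha(v)$.

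Let $J$ be the set of positions of $-1$ in $(\alpha(\ell_1),y_{t,2},y_{t,3})$. The hexagon edges of $t$ must match $\{f_{t,i}:i\in J\}$ to $\{w_{t,i}:i\in J\}$. Such a matching is a permutation of $J$ without fixed points, and one exists exactly when $|J|\ne1$.

Conversely, given $\alpha$, assign the value $\alpha(\ell)$ to all wires in the chain of $\ell$. This covers each $f_v$ and each $w_v$ once. Set the long wires as prescribed, and complete each hexagon with such a permutation.
\end{proof}

Setting all long wires off shows that a perfect matching always exists.

\subsection{The colors}
Let $\ell\in\{v,-v\}$ and let $\omega$ be a copy of $v$. The \emph{$\ell$-slots} of $\omega$ are its on-slots if $\omega$ carries $\ell$, and its off-slots if $\omega$ carries $-\ell$. A perfect matching uses either all $\ell$-slots or all $(-\ell)$-slots of $\omega$. In the first case we say that $\omega$ \emph{reports} $\ell$.

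For $t=(\ell_1,\ell_2,\ell_3)\in T$, consider all tuples
\[
(\omega_1,\omega_1',\omega_2,\omega_2',\omega_3,\omega_3'),
\]
where $\omega_i$ and $\omega_i'$ are copies, possibly equal, of the variable of $\ell_i$. Their number $Z_t$ is at most $(2N)^6\le\eta L$. Create $\lfloor L/Z_t\rfloor$ \emph{tests} for each tuple. The triple $t$ then has between $(1-\eta)L$ and $L$ tests.

For $i=1,2,3$, a test reserves one $\ell_i$-slot of $\omega_i$ and one $(-\ell_i)$-slot of $\omega_i'$. No slot is reserved twice. To see that this is possible, fix a copy $\omega$ of $v$ and a literal $\ell\in\{v,-v\}$. The variable $v$ occurs in $24d_v$ triples. For each of them, exactly a fraction $1/(16d_v)$ of its tests request an $\ell$-slot of $\omega$. The total demand is thus at most $24d_vL/(16d_v)=R$.

We define two colored graphs $H_2$ and $H_3$. Each test receives three new colors $c_1,c_2,c_3$, and in both graphs its $\ell_i$-slot gets color $c_i$.
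\begin{itemize}
\item In $H_2$, its $(-\ell_i)$-slot also gets color $c_i$.
\item In $H_3$, its $(-\ell_i)$-slot is replaced by two parallel edges, which get the two colors other than $c_i$. The slot counts as used if either edge is used.
\end{itemize}
Every unreserved slot, including those of the short wires, gets a \emph{private} color that appears nowhere else.

\begin{lemma}[Size and sparsity]\label{lem:size}
For fixed $\eta$ and $k\in\{2,3\}$, the graph $H_k$ is a colored graph computable in polynomial time, and $(A_{H_k},B_{H_k})$ is $k$-sparse. There are at most $7\eta NL$ private colors, and
\begin{equation}\label{eq:size}
3NL\le|U|\le(3+\eta)NL.
\end{equation}
\end{lemma}
\begin{proof}
The edges at $U$ are exactly the slots, every vertex of $W$ meets a slot, and a perfect matching exists. The graph has size $O(NL)$, which is polynomial.

Each vertex of $U$ has degree at most $k$, and each color occurs at most $k$ times. This bounds the number of links at each input and each source SCC. Vertices of $W$ and $F$ have degree at most four and three, respectively. This bounds the in-degrees and out-degrees of the states in $W$. Each $z_e$ has in-degree one and out-degree two.

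The long wires contribute $2NR=3NL$ vertices to $U$, and the short wires contribute at most $2N\le\eta NL$. Of the $6NL$ slots of long wires, at least $6(1-\eta)NL$ are reserved. The short wires have at most $4N\le\eta NL$ slots.
\end{proof}

\subsection{An illustration of one test}\label{sec:example}
Consider a test of $H_3$ whose six wires all report according to one assignment. For each $i$, exactly one of its two slots is then used. A true literal $\ell_i$ supplies $c_i$, and a false one supplies a choice of one of the other two colors. Table~\ref{tab:test} lists the possibilities up to symmetry. (This set system is the usual transversal presentation of the rank-three whirl matroid; see \citealp{Oxley}.)

\begin{table}[htbp]
\centering
\caption{A test of $H_3$ with consistent wires.}\label{tab:test}
\begin{tabular}{ccc}
\toprule
$(\ell_1,\ell_2,\ell_3)$ & A best choice of colors & Missed\\
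\midrule
$(+1,+1,+1)$ & $c_1,c_2,c_3$ & none\\
$(+1,+1,-1)$ & $c_1,c_2,c_1$ & $c_3$\\
$(+1,-1,-1)$ & $c_1,c_3,c_2$ & none\\
$(-1,-1,-1)$ & $c_2,c_3,c_1$ & none\\
\bottomrule
\end{tabular}
\end{table}

A color must be lost exactly when the vector is forbidden. A test accounts for three inputs, and three of the eight vectors are forbidden. This is the origin of the ratio $9/8$ in Section~\ref{sec:perfect}. The larger ratio $23/20$ arises because the hexagons prevent the wires from being consistent.

\section{Correctness of the Reduction}
Write $\OPT_k=\OPT(A_{H_k},B_{H_k})$, and put
\[
\rho_2=\frac{289}{256},\qquad \rho_3=\frac{23}{20}.
\]

\subsection{A good assignment gives a small selection}
\begin{lemma}\label{lem:forward}
If some assignment satisfies at least a fraction $1-\eta$ of the equations, then $\OPT_k\le(3+20\eta)NL$ for $k=2,3$.
\end{lemma}
\begin{proof}
Let $\alpha$ be the assignment. For each $t\in T$, set
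\[
y_{t,2}=\alpha(\ell_2),\qquad y_{t,3}=\alpha(\ell_1)\alpha(\ell_2).
\]
The entries of $(\alpha(\ell_1),y_{t,2},y_{t,3})$ have product $1$, so this vector is not forbidden. Lemma~\ref{lem:skeleton} gives a perfect matching of the skeleton with these values.

At most $\eta N$ triples are violated by $\alpha$. Every long wire reports according to $\alpha$, except for one wire in each violated triple. At most $\eta NL$ tests belong to violated triples, and at most $2R\eta N=3\eta NL$ tests have a slot on an exceptional wire.

In every other test the wires are consistent, and one or three literals are true. Such a test misses no color in $H_2$. By Table~\ref{tab:test}, it misses none in $H_3$ once its parallel edges are chosen suitably, and these choices can be made separately for each test. Including the private colors, at most $(3\cdot4+7)\eta NL$ colors are missed. Now apply \eqref{eq:opt} and \eqref{eq:size}.
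\end{proof}

\subsection{Two inequalities}
For $a=(a_1,a_2,a_3)\in[0,1]^3$, put $\tau_i=(1-a_i^2)/4$ and define
\begin{align*}
\Delta(a)&=\frac38\sum_{i<j}\min(a_i,a_j)-\sum_i a_i(1-a_i),\\
\Gamma(a)&=\frac14\sum_i\tau_i-\frac12\sum_{i<j}\tau_i\tau_j+3\tau_1\tau_2\tau_3.
\end{align*}
In the next subsection, $a_i$ measures how well the copies of a variable agree. The hexagons will bound the average of $\Delta$ from above. The following lemma turns that bound into missed colors.

\begin{lemma}\label{lem:ineq}
For all $a\in[0,1]^3$,
\begin{align}
\tau_1+\tau_2+\tau_3+\tfrac12\Delta(a)&\ge\tfrac{99}{256},\label{eq:ineq2}\\
\Gamma(a)+\tfrac1{15}\Delta(a)&\ge\tfrac3{40}.\label{eq:ineq3}
\end{align}
\end{lemma}
\begin{proof}
By symmetry, assume $a_1\le a_2\le a_3$. Then
\[
\Delta(a)=a_1^2+a_2^2+a_3^2-\tfrac14a_1-\tfrac58a_2-a_3.
\]
The left side of \eqref{eq:ineq2} equals
\[
\tfrac{99}{256}+\tfrac14\Bigl[(a_1-\tfrac14)^2+(a_2-\tfrac58)^2+(a_3-1)^2\Bigr],
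\]
which proves that inequality.

For \eqref{eq:ineq3}, put $\xi_i=1-a_i$ and $s_i=4\tau_i=2\xi_i-\xi_i^2$. Then $s_i\in[0,1]$ and $\xi_3\le\xi_2$. The quantity $Q=960(\Gamma+\Delta/15-3/40)$ expands to
\begin{align*}
Q={}&8\xi_1+32\xi_2+56\xi_3+4(\xi_1^2+\xi_2^2+\xi_3^2)\\
&-30s_1s_2-s_3(30s_1+30s_2-45s_1s_2).
\end{align*}
The last bracket is affine in each of $s_1$ and $s_2$. Its values at the corners of $[0,1]^2$ are $0,30,30,15$, so it is at most $30$. Since $s_3\le2\xi_3$, the terms involving the index $3$ add up to at least $-4\xi_3\ge-4\xi_2$. Consequently,
\[
Q\ge(30s_1+4)\xi_2^2-2(30s_1-14)\xi_2+8\xi_1+4\xi_1^2.
\]
If $30s_1\le14$, every term is nonnegative. Otherwise
\[
0<\frac{30s_1-14}{30s_1+4}\le\frac12,
\]
and minimizing over $\xi_2\in\mathbb R$ gives
\begin{align*}
Q&\ge8\xi_1+4\xi_1^2-\frac{(30s_1-14)^2}{30s_1+4}\\
&\ge8\xi_1+4\xi_1^2-(15s_1-7)=19\xi_1^2-22\xi_1+7.
\end{align*}
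This quadratic has discriminant $484-532<0$, so it is positive.
\end{proof}

\subsection{Without a good assignment every selection is large}
\begin{lemma}\label{lem:reverse}
If every assignment satisfies at most a fraction $1/2+\eta$ of the equations, then $\OPT_k\ge(3\rho_k-6\eta)NL$ for $k=2,3$.
\end{lemma}
\begin{proof}
Fix a perfect matching $M$ of $H_k$. By \eqref{eq:opt} and \eqref{eq:size}, it suffices to prove
\begin{equation}\label{eq:goal}
\miss(M)\ge(3\rho_k-3-6\eta)NL.
\end{equation}
Let $y_{t,i}$ be the values of the long wires under $M$, and let $\alpha$ be an assignment given by Lemma~\ref{lem:skeleton}. For a literal $\ell$, let $p(\ell)$ be the fraction of the copies of its variable that report $\ell$. Put $\beta(\ell)=2p(\ell)-1$, so that $\beta(-\ell)=-\beta(\ell)$. For a triple $t=(\ell_1,\ell_2,\ell_3)$, abbreviate
\[
p_i=p(\ell_i),\qquad\beta_i=\beta(\ell_i),\qquad a_i=|\beta_i|.
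\]
Then $\tau_i=(1-a_i^2)/4=p_i(1-p_i)$.

\smallskip\noindent\textbf{Step 1: Triple correlations are small.}
For $g_1,g_2,g_3:V\to\mathbb R$, let
\[
\Lambda(g_1,g_2,g_3)=\E[g_1(\ell_1)g_2(\ell_2)g_3(\ell_3)].
\]
This trilinear form is symmetric. Put $P(g)=\Lambda(g,g,g)$. An assignment $g$ satisfies a fraction $(1+P(g))/2$ of the equations, and $P(-g)=-P(g)$. Hence $|P|\le2\eta$ on $\{\pm1\}^V$. The variables in each equation are distinct, so $P$ is multilinear and the same bound holds on $[-1,1]^V$. The standard polarization identity
\[
\Lambda(g_1,g_2,g_3)=\frac{27}{48}\sum_{\delta\in\{\pm1\}^3}\delta_1\delta_2\delta_3\,
P\Bigl(\tfrac13\textstyle\sum_i\delta_ig_i\Bigr)
\]
now gives
\begin{equation}\label{eq:corr}
|\Lambda(g_1,g_2,g_3)|\le9\eta\quad\text{for all }g_1,g_2,g_3\in[-1,1]^V.
\end{equation}

\smallskip\noindent\textbf{Step 2: The hexagons force disagreement.}
Suppose that the copy $\omega$ of $v$ carries $\kappa_\omega v$, where $\kappa_\omega=\pm1$, and has value $y_\omega$. Then $\beta(v)$ is the mean of $\kappa_\omega y_\omega$ over the copies of $v$. Summing over these copies, we get
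\[
\sum_\omega y_\omega\beta(\kappa_\omega v)=16d_v\,\beta(v)^2=\sum_\omega\beta(\kappa_\omega v)^2.
\]
A further sum over $v$ yields
\begin{equation}\label{eq:square}
\E[a_2^2+a_3^2]=\E[y_{t,2}\beta_2+y_{t,3}\beta_3].
\end{equation}

Choose $\sigma:V\to\{\pm1\}$ with $\sigma(v)\beta(v)=|\beta(v)|$. Let $I_t=1$ if $(\alpha(\ell_1),\sigma(\ell_2),\sigma(\ell_3))$ is forbidden, and $I_t=0$ otherwise. If $I_t=1$, then by Lemma~\ref{lem:skeleton} we have $y_{t,i}=-\sigma(\ell_i)$ for some $i\in\{2,3\}$. Thus, for every $t$,
\begin{equation}\label{eq:local}
y_{t,2}\beta_2+y_{t,3}\beta_3\le a_2+a_3-2I_t\min(a_2,a_3).
\end{equation}

Consider the four operations that negate either none or two of the literals of $t$. They preserve $\E$ and each $a_i$. They carry a sign vector to each of the four vectors with the same product. Three of the vectors with product $-1$ are forbidden, and none of those with product $1$ is. So the mean of $I_t$ over these operations is $\frac38(1-\alpha(\ell_1)\sigma(\ell_2)\sigma(\ell_3))$.

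For $\theta\in[0,1]$, let $g_\theta(v)=\sigma(v)$ if $|\beta(v)|>\theta$, and $g_\theta(v)=0$ otherwise. Then
\[
\sigma(\ell_2)\sigma(\ell_3)\min(a_2,a_3)=\int_0^1g_\theta(\ell_2)g_\theta(\ell_3)\,d\theta.
\]
Using \eqref{eq:corr}, we obtain
\begin{align*}
&\E[I_t\min(a_2,a_3)]\\
&\quad=\frac38\Bigl(\E\min(a_2,a_3)-\int_0^1\Lambda(\alpha,g_\theta,g_\theta)\,d\theta\Bigr)\\
&\quad\ge\frac38\bigl(\E\min(a_2,a_3)-9\eta\bigr).
\end{align*}
Together with \eqref{eq:square} and \eqref{eq:local}, this gives
\[
\E[a_2(1-a_2)+a_3(1-a_3)]\ge\tfrac34\E\min(a_2,a_3)-\tfrac{27}4\eta.
\]
The distribution of $(a_1,a_2,a_3)$ is invariant under permutations, so the same inequality holds for the other two pairs of positions. Adding the three inequalities and dividing by two gives
\begin{equation}\label{eq:delta}
\E\Delta(a)\le\tfrac{81}8\eta\le11\eta.
\end{equation}

\smallskip\noindent\textbf{Step 3: Missed colors in $H_2$.}
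Fix $t$ and choose one of its tests uniformly at random. Its six wires are independent and uniform among the copies of their variables. So, in either graph, the six events that its slots are used by $M$ are independent. The $\ell_i$-slot is used with probability $p_i$, and the $(-\ell_i)$-slot with probability $1-p_i$.

In $H_2$, the color $c_i$ is therefore missed with probability $(1-p_i)p_i=\tau_i$. Each triple has at least $(1-\eta)L$ tests. By \eqref{eq:ineq2} and \eqref{eq:delta},
\[
\frac{\miss(M)}{NL}\ge(1-\eta)\Bigl(\frac{99}{256}-\frac{11}2\eta\Bigr)\ge\frac{99}{256}-6\eta.
\]
Since $3\rho_2-3=99/256$, this is \eqref{eq:goal} for $k=2$.

\smallskip\noindent\textbf{Step 4: Missed colors in $H_3$.}
For $i\in\{1,2,3\}$, let $j$ and $j'$ denote the other two indices. Given a test, form a graph on $\{c_1,c_2,c_3\}$. It has a loop at $c_i$ if the $\ell_i$-slot is used, and the edge $c_jc_{j'}$ if the $(-\ell_i)$-slot is used. Each used slot supplies one color, which is an end of its loop or edge. A component that is a tree, and so has no loop, has fewer edges than vertices. Each such component therefore contains a missed color.

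For a random test of $t$, the possible tree components have the following probabilities:
\begin{itemize}
\item the single vertex $c_i$: $(1-p_i)p_jp_{j'}$;
\item the single edge $c_jc_{j'}$: $(1-p_i)\tau_j\tau_{j'}$;
\item the path $c_j,c_i,c_{j'}$: $\tau_i(1-p_j)^2(1-p_{j'})^2$.
\end{itemize}
Let $h_t$ be the sum of these nine numbers. Then
\[
\miss(M)\ge(1-\eta)NL\,\E h_t.
\]

Substitute $p_i=(1+\beta_i)/2$ and $(1-p_i)^2=\frac12-\tau_i-\frac12\beta_i$, and average over the four sign operations of Step~2. These fix each $\tau_i$ and the product $\beta_1\beta_2\beta_3$, while each $\beta_i$ and each $\beta_j\beta_{j'}$ averages to zero. The three listed probabilities become
\[
\frac{1-\beta_1\beta_2\beta_3}8,\qquad\frac{\tau_j\tau_{j'}}2,\qquad
\tau_i\bigl(\tfrac12-\tau_j\bigr)\bigl(\tfrac12-\tau_{j'}\bigr).
\]
Summed over $i$, the last two expressions give $\Gamma(a)$. By Step~1, \eqref{eq:ineq3} and \eqref{eq:delta},
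\begin{align*}
\E h_t&=\tfrac38-\tfrac38P(\beta)+\E\Gamma(a)\\
&\ge\tfrac38-\tfrac34\eta+\tfrac3{40}-\tfrac{11}{15}\eta\ \ge\ \tfrac9{20}-2\eta.
\end{align*}
Hence $\miss(M)\ge(9/20-3\eta)NL$. Since $3\rho_3-3=9/20$, this implies \eqref{eq:goal} for $k=3$.
\end{proof}

\section{Inapproximability and Complexity Consequences}
\begin{theorem}\label{thm:main}
For every constant $\rho$ with $1\le\rho<23/20$, the problem P1-GAP$(\rho)$ is NP-hard on $3$-sparse pairs. For every constant $\rho$ with $1\le\rho<289/256$, it is NP-hard on $2$-sparse pairs. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $P_1$ within a constant factor below $23/20$.
\end{theorem}
\begin{proof}
Let $k\in\{2,3\}$ and $1\le\rho<\rho_k$. Choose a rational $\eta\in(0,1/4)$ so small that
\[
3\rho_k-6\eta>\rho(3+20\eta).
\]
Given an E3-LIN instance, construct $(A_{H_k},B_{H_k})$ and put $K=\lfloor(3+20\eta)NL\rfloor$. By Lemmas~\ref{lem:system} and~\ref{lem:size}, this takes polynomial time, and the pair is structurally controllable and $k$-sparse. In the first case of Theorem~\ref{thm:hastad}, Lemma~\ref{lem:forward} gives $\OPT_k\le K$. In the second case, Lemma~\ref{lem:reverse} gives $\OPT_k>\rho K$.
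\end{proof}

The second statement sits directly next to the tractable dedicated case. With one admissible link per input, the optimum can be computed exactly. With two, it is already NP-hard to come within $12.8\%$ of it.

\section{A Gap at the Smallest Possible Budget}\label{sec:perfect}
A system with $q$ source SCCs needs at least $q$ links, and the NP-completeness proof of \citet{ZZF} uses the budget $K=q$. Theorem~\ref{thm:main} does not address this exact budget, because its good assignments violate a few equations. To obtain a gap there, we drop the hexagons and change the source problem. A \emph{Not-2 constraint} consists of three literals, and it is violated precisely when exactly two of them are true.

\begin{theorem}[\citealp{HastadNTW}]\label{thm:ntw}
For every fixed $\eta\in(0,3/8)$, it is NP-hard to distinguish satisfiable lists of Not-2 constraints from lists in which every assignment satisfies at most a fraction $5/8+\eta$ of the constraints.
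\end{theorem}

\begin{theorem}\label{thm:perfect}
For every constant $\rho$ with $1\le\rho<9/8$, the problem P1-GAP$(\rho)$ is NP-hard on $3$-sparse pairs, even when $K$ equals both the number of inputs and the number of source SCCs.
\end{theorem}
\begin{proof}
Take a list of $N$ Not-2 constraints. For a variable $v$ with $d\ge1$ occurrences, create a cycle $w_1,u_1,\ldots,w_d,u_d,w_1$ with $w_i\in W$ and $u_i\in U$. If $d=1$, this is a pair of parallel edges. Call the edges $u_iw_{i+1}$ its $v$-slots, with indices read cyclically, and the edges $u_iw_i$ its $(-v)$-slots. A perfect matching uses all slots of one kind on each cycle, so perfect matchings of these cycles correspond to assignments.

Give the two slots at $u_i$ to the $i$th occurrence of $v$. A constraint $(\ell_1,\ell_2,\ell_3)$ then owns an $\ell_i$-slot and a $(-\ell_i)$-slot for each $i$. Color these six slots as in a test of $H_3$, doubling the $(-\ell_i)$-slots. The result is a colored graph $H$ with $F=\emptyset$, $|U|=3N$, and $3N$ colors. Each vertex of $U$ has degree three, each color occurs three times, and each vertex of $W$ has degree at most four. Thus $(A_H,B_H)$ is $3$-sparse and has $K=3N$ inputs and $K$ source SCCs.

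By Table~\ref{tab:test}, with the best choice of parallel edges, a satisfied constraint misses no color and a violated one misses exactly one. Lemma~\ref{lem:system} gives
\[
\OPT(A_H,B_H)=3N+\mu,
\]
where $\mu$ is the least number of constraints violated by an assignment. In the two cases of Theorem~\ref{thm:ntw}, the optimum is $K$ or at least $(9/8-\eta/3)K$, respectively. Choosing $\eta$ small completes the proof.
\end{proof}

\section{Conclusions and Scope}
Constrained sparsest input-link selection is NP-hard to approximate within any constant below $23/20$ on $3$-sparse systems, and within any constant below $289/256$ on $2$-sparse systems. A gap of $9/8-\varepsilon$ persists at the budget of one link per source SCC. These results strengthen the NP-hardness and APX-hardness theorems of \citet{ZZF}. They are worst-case statements for prescribed nondedicated patterns, and they leave the tractable dedicated and grouped-input cases untouched. We do not claim that any of the three constants is optimal. Unless $\mathrm P=\mathrm{NP}$, the approximation threshold of the general problem lies between $23/20$ and the factor $2$ of \citet{ZhangZhou}; we do not determine its exact value.

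\end{document}
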